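# Best Policy Learning from Raters of Unknown Competence: Recovery Time Sets the Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based Reinforcement Learning (PbRL) maximizes expected reward using comparisons of trajectories. Its standard guarantees assume a known rater model, and for a Bradley–Terry rater of deliberateness $\beta$ they grow exponentially in $\beta H$, where $H$ is the horizon. If the rater model is unknown, or the rater never errs, the best policy is not identifiable. We show that both obstacles are governed by the *recovery time* $D$ of the environment, the number of steps needed to make up for an arbitrary past. With unknown dynamics and rewards in $[0,1]$, our algorithm, Net Counts on Ties ($\mathsf{NCT}$), attains simple regret $O(D)$ from polynomially many episodes without a model of the rater. The bound is independent of the horizon, the numbers of states and actions, and the reward dimension. It is optimal up to a constant factor. For a known Bradley–Terry rater, the cost of arbitrary accuracy is $e^{\beta(D\pm O(1))}$ up to polynomial factors. In environments that cannot recover, a Gaussian prior limits the Bayesian simple regret to about one prior standard deviation of a trajectory's reward.

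## 1 Introduction

PbRL replaces numerical rewards by judgments of which of two trajectories is better. Its objective, expected reward, still depends on *how much* better. To choose between a safe outcome and a gamble, a learner needs more than the order of the three possible results.

The usual solution reads magnitudes from the frequency of the rater's mistakes. This requires a known noise model, and it becomes exponentially slow as mistakes become rare. Agnihotri et al. (2026) describe a rater by its *competence*, which consists of a deliberateness $\beta$ and a knowledgeability $\lambda$, and their algorithm takes both as inputs. They observe that competence is hard to estimate. Their experiments nevertheless perform well when it is misspecified, and even when the rater is deterministic. Existing theory points the other way: with an unknown or deterministic rater, the optimal policy can be indeterminate (Wang et al., 2023). How much reward must a learner actually give up in these cases?

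We show that the worst-case answer is the reward of $\Theta(D)$ steps, where $D$ is the recovery time. The reason is that a learner who can recover can join the beginning of one trajectory to the end of another. A ranking that respects all such combinations determines the reward scale almost completely. Under a uniform Dirichlet prior on the dynamics, a case of the model of Agnihotri et al., $D=1$. The loss is then a constant, out of a total reward as large as $H$.

**Relevance to RLHF.** A learned reward model is useful only if optimizing it cannot exploit its errors. Our reward model predicts the true value of *every* policy to within $O(D)$, after a single affine change of scale. Each label may come from a different rater of different, unknown competence.

Our contributions are the following, each with a lower bound in Theorem 6.1.

(i) Without a rater model, polynomially many episodes give simple regret $O(D)$ (Theorem 4.4). No amount of data gives $o(D)$.

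(ii) With a known Bradley–Terry rater, $e^{\beta(D+6)}$ times a polynomial number of episodes give an $\varepsilon$-optimal policy (Theorem 5.1). A factor $e^{\beta(D-2)}$ is necessary.

(iii) In every MDP, with independent standard Gaussian rewards and any known competence, polynomially many episodes give Bayesian simple regret $\widetilde O(\sqrt H)$ (Theorem 5.2). A perfect expert can force $\Omega(\sqrt H)$.

**Related Work.** Guarantees for trajectory preferences typically depend on the inverse of the smallest slope of a known link function (Saha et al., 2023; Wang et al., 2023; Zhan et al., 2024). For one-step problems, the resulting exponential factor is addressed by Chen et al. (2025) and Zhang et al. (2026). With stochastic transitions, lottery examples show that rankings need not determine the best policy (Xu et al., 2020; Knox et al., 2022; Wang et al., 2023). Our lower bounds are quantitative versions of these examples.

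Work without a known link changes the assumptions or the goal. Xu et al. (2020) assume that preferences between policies follow their values. Wang et al. (2023) and Colaço Carr et al. (2026) use game-theoretic objectives. Zhang and Ying (2025) compare batches of trajectories and reach approximate stationary points, with a resolution bound of $\widetilde O(H/\sqrt m)$ for batch size $m$. We know of no earlier horizon-independent guarantee for expected reward in stochastic MDPs from single-trajectory comparisons under an unknown link.

Our central lemma is a quantitative MDP analogue of the uniqueness of additive utility (Debreu, 1960). Its last step is the local stability argument for Cauchy's equation (Hyers, 1941; Skof, 1983). The ranking stage uses the potential of the second-order perceptron (Cesa-Bianchi et al., 2005). It also draws on inference from nearly tied comparisons (Kane et al., 2017), small-margin updates under Massart noise (Chen et al., 2020), and sorting with imprecise comparisons (Ajtai et al., 2016). Win-minus-loss counts appear in the offline analysis of Agnihotri et al. (2026). We use none of that paper's theorems.

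## 2 Preliminaries

Consider an episodic MDP with $S$ states, $A$ actions and horizon $H$. The initial distribution and the transitions $P_h(\cdot\mid s,a)$ are unknown. Policies may depend on the history, and $\Pr^\pi$ is the law of the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ under $\pi$. A trajectory is *feasible* if some policy gives it positive probability.

**Trajectory embedding.** Known features $\phi_h(s,a)\in\mathbb R^d$ have Euclidean norm at most $1$. Let
$$\phi(\tau)=\sum_h\phi_h(s_h,a_h),\qquad r_\theta(\tau)=\langle\theta,\phi(\tau)\rangle,$$
where $\|\theta\|_2\le B$ for a known $B\ge1$. Let $\Theta$ be the set of parameters whose one-step rewards all lie in $[0,1]$. Arbitrary tabular rewards in $[0,1]$ correspond to $d=SAH$ and $B=\sqrt d$.

**Preference modeling.** In each episode the learner runs two policies independently. It observes the trajectories $\tau^{(0)},\tau^{(1)}$ and a label $y\in\{\pm1\}$, where $y=1$ favors $\tau^{(0)}$. It cannot synthesize trajectories, reset the state or resubmit an old pair. Write $x=\phi(\tau^{(0)})-\phi(\tau^{(1)})$ and $z=\langle\theta,x\rangle$. We assume only that, for a known $\gamma>0$,
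$$z\,\mathbb E[y\mid\text{past},\tau^{(0)},\tau^{(1)}]\ \ge\ \gamma z^2. \tag{1}$$
The noise may otherwise depend arbitrarily on the pair and on the past.

**Remark 2.1.** A rater of *competence* $(\lambda,\beta)\in(0,\infty]^2$ draws a fresh $\vartheta\sim\mathcal N(\theta,I/\lambda^2)$ for each label and returns $y=1$ with probability $1/(1+e^{-\beta\langle\vartheta,x\rangle})$. The case $\lambda=\infty$ is the Bradley–Terry rater. The case $\lambda=\beta=\infty$ is the *perfect expert*, who breaks ties by a fair coin. Any sequence of raters with competences at least $(\lambda,\beta)$ satisfies (1) with
$$1/\gamma=6(HB+H/\lambda+1/\beta).$$
See Appendix A.1. If one fixed $\vartheta$ produces all labels, the data depend on $\theta$ only through $\vartheta$, and our results concern the reward $r_\vartheta$.

**Recovery time.** Let $\bar p_h(s)=\max_\pi\Pr^\pi(s_h=s)$.

**Definition 2.2.** For an integer $D\ge1$ and $p\in(0,1]$, the MDP is *$(D,p)$-recoverable* if
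$$\max_\pi{\Pr}^\pi(s_{h+D}=s'\mid s_h=s)\ \ge\ p\,\bar p_{h+D}(s')$$
for all $h\le H-D$, all $s$ with $\bar p_h(s)>0$, and all $s'$. The *recovery time* $D_p$ is the least such $D$.

Every MDP has $D_p\le H$. A time-homogeneous MDP of diameter $D_0$ in which the agent can wait has $D_{1/2}\le\lceil2D_0\rceil$, by Markov's inequality. If all transition probabilities are at least $p$, then $D_p=1$. Under the uniform Dirichlet prior, each transition probability is below $p$ with probability at most $Sp$. Hence $D_p=1$ with probability at least $1-\delta$ for $p=\delta/(S^3AH)$.

**Learning objective.** Let $J_\theta(\pi)=\mathbb E^\pi r_\theta(\tau)$. The simple regret of an output $\hat\pi$ is
$$\mathrm{SR}(\hat\pi)=\max_\pi J_\theta(\pi)-J_\theta(\hat\pi).$$
Our upper bounds need no offline data. Our lower bounds allow an offline dataset of feasible pairs, chosen independently of $\theta$ and labeled by the rater.

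## 3 The NCT Algorithm

The learner maintains win-minus-loss counts $c=\sum yx$, a matrix $V=I+\sum xx^\top$ and a score vector $w=V^{-1}c$. The sums include only duels that the current score regards as tied. Such duels barely increase the $V^{-1}$-norm of $c$. By (1), they correlate $c$ with $\theta$ unless they are nearly true ties.

Given an integer $n$ and a resolution $\xi$, define the *level* and the *coordinates* of a trajectory by
$$\ell(\tau)=\sum_h\big\lfloor nH\langle w,\phi_h(s_h,a_h)\rangle\big\rfloor,\qquad k_j(\tau)=\sum_h\Big\lfloor \frac H\xi\big(V^{-1/2}\phi_h(s_h,a_h)\big)_j\Big\rfloor .$$
A triple $(\ell,j,k)$ is *likely* if, in the estimated MDP, some policy achieves $\ell(\tau)=\ell$ and $k_j(\tau)=k$ with probability at least $q$. Dynamic programming with two integer counters decides this and finds such a policy. Let $M$ bound the number of triples. Appendix A.3 specifies $n,\xi,q,M$, the model accuracy $\zeta$ and the repetition count $m$.

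**Algorithm 1: Net Counts on Ties ($\mathsf{NCT}$)**

**Input:** $B$, $\gamma$, accuracy $\alpha$, missed mass $\eta$, confidence $\delta$.

1. Estimate the dynamics to accuracy $\zeta$ (Lemma A.1). Set $c=0$ and $V=I$.
2. While there are likely triples $(\ell,j,k)$ and $(\ell,j,k')$ with $k-k'\ge2H$, run their policies until both events occur in the same episode. Use that episode to update $c\gets c+yx$ and $V\gets V+xx^\top$, and recompute the triples.
3. Keep each level that some policy reaches with estimated probability at least $2qM$. Its *cell* consists of the trajectories of that level whose $d$ triples are all likely. Run that policy to obtain one representative of the cell.
4. Decide each pair of cells by a majority of $m$ duels. Repeatedly remove a cell with the most wins among the remaining cells. In reverse order of removal, call the cells $\mathcal C_1,\dots,\mathcal C_L$, their representatives $\tau_i$, and their policies $\pi_i$. Set
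$$\mathcal K=\{\theta':\|V^{1/2}\theta'\|_\infty\le b,\ \ r_{\theta'}(\tau_i)\le r_{\theta'}(\tau_j)+6\alpha\text{ for all }i<j\},$$
with $b$ given in Appendix A.3.
5. For a set $I$ of indices, let $\bar P(I)$ be the largest estimated probability of reaching one of their levels. Let $i^+$ be the largest $i$ with $\bar P([i,L])\ge1/(4H)$, and let $i^-$ be the smallest $i$ with $\bar P([1,i])\ge1/(4H)$. Solve the linear program
$$\hat\theta\in\arg\max_{\theta'\in\mathcal K\cap\Theta}\ r_{\theta'}(\tau_{i^+})-r_{\theta'}(\tau_{i^-}).\tag{2}$$

**Output:** a Markov policy $\hat\pi$ that is optimal for $\hat\theta$ in the estimated MDP.

**Remark 3.1.** Consistency with the ranking is not enough, since the zero reward belongs to $\mathcal K$. Program (2) selects a consistent reward of the largest possible scale.

## 4 Theoretical Analysis of NCT

The analysis has two parts. We first learn the ranking uniformly over policies, and then show that recoverability turns rankings into values. All proofs are in Appendix A.

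### 4.1 Learning the ranking

**Lemma 4.1.** Let $\alpha,\eta,\delta\in(0,1)$ and assume (1). With probability at least $1-\delta$, Steps 1–4 finish within $\mathrm{poly}(S,A,H,d,B,1/\gamma,1/\alpha,1/\eta,\ln(1/\delta))$ episodes and arithmetic operations, and the following hold.

- **(R1)** Every policy lands outside $\bigcup_i\mathcal C_i$ with probability at most $\eta$.
- **(R2)** We have $\theta\in\mathcal K$, and every $\theta'\in\mathcal K$ satisfies
$$|r_{\theta'}(\tau)-r_{\theta'}(\tau_i)|\le\alpha\quad(\tau\in\mathcal C_i),\qquad r_{\theta'}(\tau_i)\le r_{\theta'}(\tau_j)+6\alpha\quad(i<j).\tag{3}$$
- **(R3)** The policy $\pi_i$ reaches $\mathcal C_i$ with probability at least $q/2$. Each $\bar P(I)$ is within $\eta$ of $\max_\pi\Pr^\pi(\bigcup_{i\in I}\mathcal C_i)$.
- **(R4)** For every policy, the true and estimated trajectory laws are within total variation distance $\zeta\le\eta$.

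### 4.2 From rankings to values

Fix $\theta,\theta'\in\Theta$ and $\omega\in(0,1]$. For an interval $I$ of steps, let $Z_I(\tau)\in\mathbb R^2$ be the pair of rewards that $\tau$ collects during $I$ under $\theta$ and $\theta'$.

**Definition 4.2.** The *signature* of $\tau$ on $I=[h,h']$ is $(I,s_h,\lfloor Z_I(\tau)\rfloor)$, with coordinatewise rounding. A signature is *common* if some policy produces it with probability at least $\omega$. A trajectory is *typical* if all its signatures are common.

There are at most $4SH^4$ signatures, so for every $\pi$,
$${\Pr}^\pi(\tau\text{ is not typical})\le4SH^4\omega.\tag{4}$$

**Lemma 4.3 (Rigidity).** Let the MDP be $(D,p)$-recoverable. Suppose ordered cells satisfy (R1) with $\eta<(p\omega)^4$, and both $\theta,\theta'\in\Theta$ satisfy (3) with $\alpha=1/7$. Then there are $\nu\in[0,1]$ and $\kappa\in\mathbb R$ with the following property. If some cell of index at most $i$ and some cell of index at least $i$ contain typical trajectories, then
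$$|(1-\nu)r_\theta(\tau)-\nu r_{\theta'}(\tau)-\kappa|\le139D\qquad\text{for all }\tau\in\mathcal C_i .$$

In particular, take singleton cells, $\eta=0$ and $\omega$ small. Two rewards in $\Theta$ that rank the feasible trajectories alike are then affinely related up to $O(D)$. The error does not accumulate over the horizon, because the proof never joins more than four pieces.

**Theorem 4.4.** Fix $p\in(0,1]$ and $\delta\in(0,1)$. Run $\mathsf{NCT}$ with $\alpha=1/7$ and $\eta=(p\omega)^4/2$, where $\omega=1/(64SH^5)$. It uses
$$\mathrm{poly}\big(S,A,H,d,B,1/\gamma,1/p,\ln(1/\delta)\big)$$
episodes and arithmetic operations, and one linear program of polynomial size. For every MDP, every $\theta\in\Theta$ with $\|\theta\|_2\le B$, and every rater satisfying (1), with probability at least $1-\delta$,
$$\mathrm{SR}(\hat\pi)\le841\,D_p .$$
On the same event, there are $\chi\in[0,2]$ and $\kappa'\in\mathbb R$ such that
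$$|J_\theta(\pi)-\chi J_{\hat\theta}(\pi)-\kappa'|\le420\,D_p\qquad\text{for every policy }\pi.\tag{5}$$

The algorithm does not need to know $D_p$. We have not optimized the constants or the degree of the polynomial.

## 5 Using a Known Competence

A Bradley–Terry rater of known, finite deliberateness reveals magnitudes. Recoverability lets the learner measure them through comparisons whose reward gaps are at most $D+O(1)$.

**Theorem 5.1.** Let the MDP be $(D,p)$-recoverable, let $\theta\in\Theta$ with $\|\theta\|_2\le B$, and let the rater be Bradley–Terry with deliberateness $\beta\in(0,\infty)$. Given $D,p,\beta$ and $\varepsilon,\delta\in(0,1)$, a variant of $\mathsf{NCT}$ attains $\mathrm{SR}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$. Its number of episodes is at most
$$e^{\beta(D+6)}\cdot\mathrm{poly}\big(S,A,H,d,B,1/\beta,1/p,1/\varepsilon,\ln(1/\delta)\big).$$

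For bounded $\beta$ and $D$, the dependence on the horizon is therefore polynomial.

Irreversible environments can have $D_p$ of order $H$. In that case a Gaussian prior can supply most of the missing scale.

**Theorem 5.2.** Fix any MDP and any known competence $(\lambda,\beta)\in(0,\infty]^2$. Let $\theta\sim\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Taking extrema over feasible trajectories, let $\sigma>0$ be a known number with $\sigma^2\ge\max_\tau\operatorname{Var}r_\theta(\tau)$, and let $W=\mathbb E[\max_\tau r_\theta(\tau)-\min_\tau r_\theta(\tau)]$. Run Steps 1–4 with the inputs of Appendix A.7, and plan with the posterior mean of $\theta$. After $\mathrm{poly}(S,A,H,d,\mathbb E\|\theta\|_2^2,1/\sigma,1/\lambda,1/\beta)$ episodes,
$$\mathbb E\,\mathrm{SR}(\hat\pi)\le C\sigma\sqrt{\ln(2+W/\sigma)},$$
where $C$ is a universal constant.

For independent standard Gaussian rewards on the triples $(h,s,a)$, we have $\sigma=\sqrt H$ and $W\le2H\sqrt{2\ln(SA)}$. The regret is then $\widetilde O(\sqrt H)$. The episode bound stays polynomial as the rater tends to a perfect expert.

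## 6 Lower Bounds

**Theorem 6.1.** Let $1\le D<H$. Each statement below holds for some MDP with three states, two actions and known dynamics, and for every learner.

(a) The MDP has $D_p=D$ for all $p$, and the rater is a perfect expert. For any amount of data, some $\theta\in\Theta$ gives $\mathbb E\,\mathrm{SR}\ge D/8$.

(b) The MDP has $D_p=D\ge2$ for all $p$, and the rater is Bradley–Terry with known $\beta$. With at most $\frac12e^{\beta(D-2)}$ comparisons, some $\theta\in\Theta$ gives $\mathbb E\,\mathrm{SR}\ge1/(8D)$.

(c) The prior is standard Gaussian, $\sigma^2=H-1$, and the rater is a perfect expert. For any amount of data, $\mathbb E\,\mathrm{SR}\ge c_0\sigma$ for a universal $c_0>0$.

Thus Theorem 4.4 is optimal up to a constant, and the coefficient of $D$ in the exponent of Theorem 5.1 is exact. Theorem 5.2 is optimal up to its logarithmic factor.

## 7 Conclusion

Recovery time determines the worst-case cost of learning expected reward from trajectory preferences. Without a rater model, the learner loses $\Theta(D)$ reward. With a Bradley–Terry model, it can remove this loss at a sample cost exponential in $\beta D$. Our polynomials have high degree, and we make no claim of practical efficiency. Their optimal degree remains open, as does the need for the logarithm in Theorem 5.2.

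## A Appendix

### A.1 Proof of Remark 2.1

The label has the law of $\operatorname{sign}(z+G)$. Here $G$ is the sum of a $\mathcal N(0,\|x\|_2^2/\lambda^2)$ variable and an independent logistic variable of scale $1/\beta$. The noise $G$ is symmetric and log-concave, or identically zero. Its standard deviation is at most $v=2H/\lambda+2/\beta$.

For $z>0$ we have $\mathbb Ey=\Pr(|G|<z)$, which is concave in $z$. By Chebyshev's inequality, this function is at least $3/4$ at $z_0=2HB+2v$. Since $|z|\le2HB$, concavity and symmetry give
$$z\,\mathbb Ey\ge\frac{3z^2}{4z_0}\ge\frac{z^2}{6(HB+H/\lambda+1/\beta)}.\qquad\square$$

### A.2 Estimating the dynamics

The following is the known-state argument of Kearns and Singh (2002).

**Lemma A.1.** With probability at least $1-\delta$, $\mathrm{poly}(S,A,H,1/\zeta,\ln(1/\delta))$ episodes and operations yield a model whose trajectory law is within total variation distance $\zeta$ of the truth under every policy.

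*Proof.* Regard the initial distribution as one more transition row. Call a row known once it has been sampled $m_0=O(H^2(S+\ln(SAH/\delta))/\zeta^2)$ times, and estimate it from those samples. Fill in unknown rows arbitrarily. With probability at least $1-\delta/2$, every known row has total variation error at most $\zeta/(4H)$. Under any policy, the true and estimated runs can then be coupled to agree up to the first use of an unknown row, except with probability $\zeta/4$.

Compute the policy that maximizes the estimated probability of using an unknown row. If this probability is at most $\zeta/2$, stop; the coupling proves the claim. Otherwise run that policy and repeat. Each run uses an unknown row with probability at least $\zeta/4$, and at most $m_0(SAH+1)$ such uses are possible. A Chernoff bound controls the number of runs. $\square$

### A.3 Proof of Lemma 4.1

**Parameters.** Put
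$$\Lambda=d\ln(1+4H^2n),\qquad b^2=2B^2+\frac{4\,(2+\Lambda+\ln(4/\delta))}{\gamma^2},\qquad\xi=\frac{\alpha}{3bd},$$
and let $n$ be the least positive integer with $n\xi^2>2\Lambda$. Since $\Lambda$ and $b^2$ grow logarithmically in $n$, this integer is polynomially bounded.

During the first $n$ updates, $\|w\|_2\le2Hn$ and $\|V^{-1/2}\phi_h\|_2\le1$. Hence the triples and the counters have polynomial ranges. Fix a polynomial bound $M$ on the number of triples; it also bounds the number of levels. Set
$$q=\frac{\eta}{6M^2},\qquad\zeta=\frac q2,\qquad m=\Big\lceil\frac{2\ln(4M^2/\delta)}{(\gamma\alpha)^2}\Big\rceil .$$
Lemma A.1 gives (R4) with probability at least $1-\delta/4$.

**Termination.** Rounding lowers each sum defining $\ell$ or $k_j$ by an amount in $[0,H)$. Every update therefore satisfies
$$|\langle w,x\rangle|\le1/n,\qquad\|x\|_{V^{-1}}\ge\xi .$$
It increases $\ln\det V$ by at least $\ln(1+\xi^2)\ge\xi^2/2$. After at most $n$ updates, $\ln\det V\le\Lambda$. So there are fewer than $n$ updates.

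**The confidence bound.** For one update, write $g=\langle w,x\rangle$ and $t=\|x\|_{V^{-1}}^2$. By the Sherman–Morrison formula,
$$\|c+yx\|^2_{(V+xx^\top)^{-1}}-\|c\|^2_{V^{-1}}=\frac{2yg+t-g^2}{1+t}\le\frac2n+\ln(1+t).$$
Summing gives $\|c\|^2_{V^{-1}}\le2+\Lambda$.

Let $Q=\sum z^2$, summed over updates. Whether an episode is used does not depend on its label. Hoeffding's lemma thus shows that
$$\exp\Big(\gamma\sum z(\mathbb Ey-y)-\gamma^2Q/2\Big)$$
is a supermartingale, where $\mathbb Ey$ is the conditional mean in (1). By Ville's inequality and (1), with probability at least $1-\delta/4$,
$$\frac{\gamma Q}2-\frac{\ln(4/\delta)}\gamma\le\sum yz=\langle\theta,c\rangle\le\|\theta\|_V\sqrt{2+\Lambda}.$$
Since $\|\theta\|_V^2\le B^2+Q$, the arithmetic–geometric mean inequality gives
$$\|\theta\|_V^2\le B^2+\frac12\|\theta\|_V^2+\frac{2(2+\Lambda)+2\ln(4/\delta)}{\gamma^2}.$$
Hence $\|V^{1/2}\theta\|_\infty\le\|\theta\|_V\le b$.

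**The cells.** At termination, two members $\tau,\tau'$ of a cell satisfy $|k_j(\tau)-k_j(\tau')|<2H$ for all $j$. Therefore
$$\|V^{-1/2}(\phi(\tau)-\phi(\tau'))\|_1\le3\xi d=\alpha/b.$$
Hölder's inequality gives the first part of (3) whenever $\|V^{1/2}\theta'\|_\infty\le b$.

In the estimated MDP, any policy produces an unlikely triple with probability at most $qM$, and a discarded level with probability at most $2qM^2$. The total is at most $\eta/2$. Together with (R4), this proves (R1) and the claim about $\bar P$. It also shows that $\pi_i$ reaches $\mathcal C_i$ with true probability at least $2qM-qM-\zeta\ge q/2$.

**The order.** Suppose one cell's representative has reward at least $3\alpha$ above another's. Every duel between the two cells then has $z\ge\alpha$, so $\mathbb Ey\ge\gamma\alpha$. By Azuma's inequality and a union bound, the better cell wins in all such pairs with probability at least $1-\delta/4$.

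In a tournament, a vertex with the most wins beats every other vertex either directly or through one intermediate vertex. The representative of each removed cell thus has reward at most $6\alpha$ below that of any remaining cell. This proves $\theta\in\mathcal K$ and completes (R2).

**The budget.** At most $n+M+M^2m$ episodes of prescribed types are needed. Each attempt succeeds with probability at least $q^2/4$. A polynomial budget suffices with probability at least $1-\delta/4$, and we halt the algorithm if it is exceeded. $\square$

### A.4 Proof of Lemma 4.3

Write $Z(\tau)=Z_{[1,H]}(\tau)$. For $Z=(Z^1,Z^2)$, let $u(Z)=Z^1+Z^2$. We may assume that typical trajectories exist.

**Step 1: the cells lie near a monotone curve.** Let $g_i$ be the coordinatewise maximum of $Z(\tau_1),\dots,Z(\tau_i)$. Then $g_1\le\dots\le g_L$ coordinatewise. By (3),
$$\|Z(\tau)-g_i\|_\infty\le7\alpha=1\qquad(\tau\in\mathcal C_i).\tag{6}$$
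Define $f(u(g_i))=g_i^1$, interpolate linearly, and extend by constants. All slopes of $f$ lie in $[0,1]$. The function $Z^1-f(u(Z))$ is therefore nondecreasing in $Z^1$ and nonincreasing in $Z^2$. Evaluating it at $g_i\pm(t,-t)$ shows that
$$\|Z-g_i\|_\infty\le t\quad\Longrightarrow\quad|Z^1-f(u(Z))|\le t.\tag{7}$$

**Step 2: splicing.** Consider a common signature on $[h,h']$ with starting state $s$. Let $v$ be the largest probability of producing its rounded rewards when starting from $s$ at step $h$. By the Markov property, $\bar p_h(s)\,v\ge\omega$. Recoverability now gives the following fact.

> (S) If $h>D$, then from any reachable state at step $h-D$, some policy produces this signature with probability at least $p\omega$.

A *hybrid* is a sum $\sum_{k=1}^4Z_{I_k}(\tau^k)$, where the $\tau^k$ are typical and $I_1,\dots,I_4$ are consecutive, possibly empty, intervals that partition $[1,H]$.

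To imitate a hybrid, act arbitrarily on intervals of length at most $D$. On each longer interval $I_k$, apply (S) to the signature of $\tau^k$ on $I_k$ with its first $D$ steps removed. With probability at least $(p\omega)^4$, all attempts succeed. Each interval then contributes an error of at most $D+1$ in each coordinate.

Since $(p\omega)^4>\eta$, some successful outcome lies in a cell. The hybrid is thus within $4D+5\le9D$ of some $g_i$. By (7),
$$|Z^1-f(u(Z))|\le9D\qquad\text{for every hybrid }Z.\tag{8}$$

**Step 3: a balanced cut.** For $0\le h\le H$, let $\mathcal X_h$ be the set of sums $Z_{[1,j]}(\tau)+Z_{[j+1,h]}(\tau')$ with $\tau,\tau'$ typical and $0\le j\le h$. Define $\mathcal Y_h$ in the same way on the steps $[h+1,H]$. Every element of $\mathcal X_h+\mathcal Y_h$ is a hybrid.

Moving $j$ by one changes $u$ by at most $2$. Such moves connect every element of $\mathcal X_h$ to the sum of a single trajectory, and they connect any two such sums. So every point in the convex hull of $u(\mathcal X_h)$ is within $1$ of $u(\mathcal X_h)$. The same holds for $\mathcal Y_h$.

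Let $a_h$ and $b_h$ be the diameters of $u(\mathcal X_h)$ and $u(\mathcal Y_h)$. Adding one step to the interval raises both the minimum and the maximum by amounts in $[0,2]$. Each diameter therefore changes by at most $2$ when $h$ increases by one. Since $a_0=b_H=0$, some $h$ satisfies $|a_h-b_h|\le2$. Fix this $h$, and put
$$R=\min(a_h,b_h),\qquad t_0=\min u(\mathcal X_h)+\min u(\mathcal Y_h).$$
Every typical $\tau$ satisfies $u(Z(\tau))\in[t_0,t_0+2R+2]$.

**Step 4: the curve is nearly straight.** For $s\in[0,R]$, choose $X(s)\in\mathcal X_h$ with $u(X(s))$ within $1$ of $\min u(\mathcal X_h)+s$. Choose $Y(t)\in\mathcal Y_h$ likewise. By (8),
$$|f(t_0+s+t)-X^1(s)-Y^1(t)|\le9D+2 .$$
Let $F(t)=f(t_0+t)-f(t_0)$. Combining this estimate at $(s,t)$, $(s,0)$, $(0,t)$ and $(0,0)$ gives
$$|F(s+t)-F(s)-F(t)|\le\Delta:=36D+8\qquad(s,t\in[0,R]).$$

Let $\nu=F(R)/R\in[0,1]$, with $\nu=0$ if $R=0$. The function $E(t)=F(t)-\nu t$ satisfies the same inequality, is $1$-Lipschitz, and vanishes at $R$. Let $E^*=|E(t^*)|$ be the maximum of $|E|$ on $[0,R]$.

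For $t\in[R,2R]$ we have $|E(t)|\le|E(t-R)|+\Delta$. Hence $|E|\le E^*+\Delta$ on $[0,2R]$, and so
$$2E^*-\Delta\le|E(2t^*)|\le E^*+\Delta .$$
It follows that $E^*\le2\Delta$, and that $|E|\le3\Delta+2\le134D$ on $[0,2R+2]$.

Finally, let $\tau\in\mathcal C_i$ be as in the lemma. By (6) and the monotonicity of the $g_i$, the number $u(Z(\tau))$ is within $4$ of $[t_0,t_0+2R+2]$. Set $\kappa=f(t_0)-\nu t_0$. Using (6) and (7) once more,
$$|r_\theta(\tau)-\nu\,u(Z(\tau))-\kappa|\le1+134D+4\le139D .\qquad\square$$

### A.5 Proof of Theorem 4.4

Work on the event of Lemma 4.1, and write $D=D_p$. Program (2) is feasible because it admits $\theta$. Define typicality using the pair $(\theta,\hat\theta)$. By (4), every policy produces an atypical trajectory with probability at most $1/(16H)$. Also $\eta\le1/(16H)$.

By (R3), some policy reaches the cells of index at least $i^+$ with probability at least $3/(16H)$. One of these cells therefore contains a typical trajectory. The same holds for the cells of index at most $i^-$.

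By (R1), (R3) and the definition of $i^\pm$, every policy misses $\mathcal U=\bigcup_{i^-\le i\le i^+}\mathcal C_i$ with probability at most
$$2\Big(\frac1{4H}+\eta\Big)+\eta<\frac1H .$$
In particular, $i^-\le i^+$. Lemma 4.3 gives
$$|(1-\nu)r_\theta(\tau)-\nu r_{\hat\theta}(\tau)-\kappa|\le139D\qquad(\tau\in\mathcal U).\tag{9}$$
The expression inside the absolute value varies by at most $H$ over all trajectories. Taking expectations gives, for all $\pi$,
$$|(1-\nu)J_\theta(\pi)-\nu J_{\hat\theta}(\pi)-\kappa|\le140D .$$

**Case I: $\nu\le2/3$.** Dividing by $1-\nu$ gives (5) with $\chi=\nu/(1-\nu)\le2$.

**Case II: $\nu>2/3$.** Let $T$ and $\hat T$ be the values of the objective in (2) at $\theta$ and $\hat\theta$. Then $\hat T\ge T$. Applying (9) to $\tau_{i^+}$ and $\tau_{i^-}$,
$$(2\nu-1)T\le\nu\hat T-(1-\nu)T\le278D ,$$
so $T\le834D$. By (3), the true rewards on $\mathcal U$ lie in $[r_\theta(\tau_{i^-})-1,\ r_\theta(\tau_{i^+})+1]$. Every policy value lies within $1$ of this interval, and thus within $T/2+2\le420D$ of its midpoint. This is (5) with $\chi=0$.

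By (R4), $\hat\pi$ is $2H\zeta$-optimal for $\hat\theta$ in the true MDP. Hence (5) gives
$$\mathrm{SR}(\hat\pi)\le840D+4H\zeta\le841D .\qquad\square$$

### A.6 Proof of Theorem 5.1

Since $|z|\le H$, condition (1) holds with $\gamma=\tanh(\beta H/2)/H$, and $1/\gamma=O(H+1/\beta)$. Apply Lemma 4.1 with confidence $\delta/2$ and
$$\alpha=\frac{\varepsilon}{64H},\qquad\eta=\frac{p\omega^2}2,\qquad\text{where }\omega=\frac{\varepsilon}{64SH^5}.$$

**Measuring short gaps.** Let $T=D+6$. For each pair of cells, run $\pi_i$ and $\pi_j$ to collect
$$O\big(e^{\beta T}\ln(2M/\delta)/\min(1,\beta\alpha)^2\big)$$
duels between $\mathcal C_i$ and $\mathcal C_j$. By (R3), this fits the stated budget with probability at least $1-\delta/4$.

The labels for a given pair are independent and identically distributed. By (3), their log-odds equal $\beta z_{ij}$ for some $z_{ij}$ within $2\alpha$ of $r_\theta(\tau_i)-r_\theta(\tau_j)$. Let $\hat z_{ij}\in[-\infty,\infty]$ be the empirical log-odds divided by $\beta$.

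If $|z_{ij}|\le T$, both labels have probability at least $e^{-\beta T}/2$. Multiplicative Chernoff bounds then give $|\hat z_{ij}-z_{ij}|\le\alpha$. If $|z_{ij}|>T$, a monotone coupling with the case $|z_{ij}|=T$ gives $|\hat z_{ij}|\ge T-\alpha$. These conclusions hold for all pairs with probability at least $1-\delta/4$.

Call $(i,j)$ an *edge* if $|\hat z_{ij}|<T-\alpha$. In place of Step 5, choose any $\hat\theta\in\mathcal K\cap\Theta$ such that
$$|r_{\hat\theta}(\tau_i)-r_{\hat\theta}(\tau_j)-\hat z_{ij}|\le3\alpha\qquad\text{on every edge.}$$
The true parameter is feasible. Hence $r_\theta(\tau_i)-r_{\hat\theta}(\tau_i)$ changes by at most $6\alpha$ across an edge. If two distinct cells contain trajectories whose true rewards differ by at most $D+5$, then $|z_{ij}|\le D+5+4\alpha<T-2\alpha$. Such cells form an edge.

**Connecting the cells.** Define typicality using the pair $(\theta,\theta)$. Let $\tau$ and $\tau'$ be typical trajectories that lie in cells. For $0\le h\le H-D$, let $N_h$ be the true reward of $\tau$ on $[1,h]$ plus that of $\tau'$ on $[h+D+1,H]$.

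Some policy produces the signature of $\tau$ on the first interval with probability at least $\omega$. By (S), it can then produce the signature of $\tau'$ on the second with probability at least $p\omega$. Empty intervals impose no requirement. Since $p\omega^2>\eta$, some trajectory $\tau^{[h]}$ in a cell satisfies
$$r_\theta(\tau^{[h]})\in[N_h-2,\ N_h+D+2].$$

We have $|N_{h+1}-N_h|\le1$. Also $r_\theta(\tau')\in[N_0,N_0+D]$ and $r_\theta(\tau)\in[N_{H-D},N_{H-D}+D]$. So consecutive rewards in the sequence $\tau',\tau^{[0]},\dots,\tau^{[H-D]},\tau$ differ by at most $D+5$. The cells of $\tau'$ and $\tau$ are thus joined by at most $H+1$ edges.

It follows that $r_\theta-r_{\hat\theta}$ varies by at most $6\alpha(H+1)+4\alpha\le16H\alpha$ over typical trajectories in cells. It varies by at most $2H$ over all trajectories. By (4), (R1) and (R4),
$$\mathrm{SR}(\hat\pi)\le16H\alpha+4H(4SH^4\omega+\eta)+2H\zeta\le\varepsilon .\qquad\square$$

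### A.7 Proof of Theorem 5.2

Let $B_0^2=1+\mathbb E\|\theta\|_2^2$. Since $\mathrm{SR}\le2H\|\theta\|_2$, we may assume $\sigma\le HB_0$. Use the inputs
$$\eta=\frac{\sigma}{2HB_0},\qquad\delta=\eta^2,\qquad B=\frac{B_0}\eta,\qquad\alpha=\frac{\min(\sigma,1)}8,$$
with $\gamma$ from Remark 2.1. Let $\mathcal E$ be the event that $\|\theta\|_2\le B$ and the conclusions of Lemma 4.1 hold. Then $\Pr(\mathcal E^c)\le2\eta^2$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $\sqrt2\,\sigma$ to the expected regret.

**The posterior is sub-Gaussian.** Let $\bar\theta$ be the posterior mean. By Appendix A.1, each label likelihood is almost everywhere a log-concave function of $\theta$. The policy choices and transitions contribute no further factors depending on $\theta$.

We use the Brascamp–Lieb (1976) inequality in the following form: a probability measure with a log-concave density relative to $\mathcal N(\mu_0,\Sigma_0)$ has covariance at most $\Sigma_0$. This applies to every exponential tilt of the posterior. It therefore bounds the second derivative of the logarithmic moment generating function. For every feasible $\tau$ and real $t$,
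$$\mathbb E\big[e^{t(r_\theta(\tau)-r_{\bar\theta}(\tau))}\mid\text{data}\big]\le e^{t^2\sigma^2/2}.\tag{10}$$

**A few trajectories control all cells.** Let $\bar W$ be the range of $r_{\bar\theta}$ over feasible trajectories. By convexity, $\mathbb E\bar W\le W$. Divide the feasible trajectories in cells into at most $\bar W/\sigma+1$ bins of width $\sigma$, according to $r_{\bar\theta}$. In each nonempty bin, mark one trajectory of lowest cell index and one of highest cell index. The marks depend only on the data and the fixed dynamics.

Let $G$ be the maximum of $|r_\theta-r_{\bar\theta}|$ over the marks, with $G=0$ if there are none. By (10), the sub-Gaussian maximal inequality and Jensen's inequality,
$$\mathbb EG\le\sigma\sqrt{2\ln(4W/\sigma+4)}.$$
On $\mathcal E$, (3) places the true reward of every member of a bin between those of its two marks, up to $8\alpha$. Hence $|r_\theta-r_{\bar\theta}|\le G+2\sigma$ on all feasible trajectories in cells. By (R1) and (R4), on $\mathcal E$,
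$$\mathrm{SR}(\hat\pi)\le2(G+2\sigma)+2\eta H\|\theta-\bar\theta\|_2+4\zeta H\|\bar\theta\|_2 .$$
Both norms have expectation at most $B_0$, so the last two terms contribute at most $3\sigma$. $\square$

### A.8 Proof of Theorem 6.1

At step 1 the agent is in a fixed state and chooses *safe* or *risky*. Safe leads to corridor 1. Risky leads to corridor 2 with probability $t$, and to corridor 0 otherwise. The agent stays in its corridor during steps $2,\dots,D+1$, after which all corridors merge. Rewards occur only in the corridors and do not depend on actions. Write $X_0,X_1,X_2$ for the corridor totals.

One corridor cannot be reached from another, and only one state is reachable after they merge. Hence $D_p=D$ for every $p$. In parts (a) and (b), each total is spread evenly over its corridor.

(a) Take $t=1/2$, $X_0=0$, $X_2=D$ and $X_1\in\{D/4,\,3D/4\}$. A perfect expert generates the same data distribution in both cases. The optimal actions differ, and the wrong one loses $D/4$. The two expected regrets sum to $D/4$, so one is at least $D/8$.

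(b) Take $t=1/(D-\tfrac12)$, $X_0=0$, $X_1=1$ and $X_2\in\{D-1,\,D\}$. The optimal actions differ, and the wrong one loses $1/(2D-1)$. The label probabilities differ only when corridor 2 is compared with another corridor, and then by at most $e^{-\beta(D-2)}$. Within the stated budget, the two experiments can therefore be coupled to agree with probability at least $1/2$. The two expected regrets sum to at least $1/(2(2D-1))$, so one is at least $1/(8D)$.

(c) Take $D=H-1$ and $t=1/2$, and give each corridor step an independent $\mathcal N(0,1)$ reward. Then $X_0,X_1,X_2$ are independent $\mathcal N(0,\sigma^2)$ variables. The data depend on the rewards only through the order of these totals.

The advantage of risky is $Y=(X_0+X_2)/2-X_1$. The map $(X_0,X_1,X_2)\mapsto(-X_2,-X_1,-X_0)$ preserves the prior and the event $\{X_0<X_1<X_2\}$, and it negates $Y$. On that event, $Y$ is therefore symmetric and independent of the learner's choice. Hence
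$$\mathbb E\,\mathrm{SR}\ge\tfrac12\,\mathbb E\big[|Y|\,\mathbf 1\{X_0<X_1<X_2\}\big]=c_0\sigma,$$
where $c_0>0$ is universal by scaling. $\square$
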